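# Optimal Deterministic Quantization for High-Dimensional Distributed Optimization with a Rate-Limited Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a deterministic algorithm can solve a constrained optimization problem whose costs and constraints are held by different nodes, when a message carries $n$ bits per coordinate. Each local cost is $\sigma$-strongly convex with an $L$-Lipschitz gradient, and $q=(\sqrt L-\sqrt\sigma)/(\sqrt L+\sqrt\sigma)$. Suppose that the links from costs to constraints are rate-limited, the return links are unrestricted, and each constraint set is accessed by one projection per iteration. We show that the optimal worst-case contraction factor in high dimension is exactly
$$\frac{q+2^{-n}}{1+q\,2^{-n}} .$$
The lower bound covers all deterministic protocols in this model, with arbitrary encoders and query points. The factor is approached on every network by Peaceman–Rachford splitting with tuned error feedback and a progressive fixed-length quantizer. When both directions are quantized, the factor of this algorithm is a root of an explicit cubic. We prove that this root is optimal among span methods that rely only on a relative error bound for their quantizers. Finally, we show that with a rate-limited uplink, randomized quantizers are strictly faster in mean square than every deterministic protocol.

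## I. Introduction

In distributed model predictive control, sub-systems repeatedly solve a common constrained problem over digital links. Stability certificates for such controllers use error bounds that hold on every run. It is therefore important to know which convergence rate can be guaranteed with certainty at a given data rate.

Pu, Zeilinger and Jones [1] showed that a quantizer with a geometrically shrinking range preserves the linear convergence of projected gradient methods. Their conditions on the number of bits are sufficient conditions, and in their example they ask for 13 bits per coordinate, or 19 with acceleration. The closed-loop analysis in [2] builds on this scheme and leaves open how best to choose the numbers of bits and iterations. Smaller sufficient rates were found in [4] and [5]. In [5], an algorithm with contraction factor $\lambda$ keeps its order of complexity with $O(\log(1+1/(1-\lambda)))$ bits per coordinate. Compressed operator splitting is analysed in [9], under a smallness condition on the compression error. Error feedback [10] is combined with acceleration in [11], and particular error-feedback methods are analysed tightly in [12].

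Less is known about necessary conditions. The bounds in [3] and [7] concern the total number of bits and do not determine its dependence on the condition number. The bounds in [8] give the order of the iteration count for span methods with unbiased compressors. The closest exact result is due to Lin, Kostina and Hassibi [6]. They consider one worker with a rate-limited uplink, a free downlink and no constraint. Within a class of gradient methods, they show that the best factor is the maximum of $2^{-n}$ and the factor of unquantized gradient descent. In that setting one node holds the whole problem, so an unrestricted worker could solve it alone.

We determine the optimal rate when the problem is split between costs and constraints, as in [1]. Throughout, every local cost is smooth and strongly convex. The contributions are the following.

- **Algorithm.** We give a deterministic method with fixed-length messages and feasible iterates. It uses one exact proximal step or projection per node and iteration. Its contraction factor is explicit and independent of the network, and in high dimension it is less than one at every positive data rate (Theorem III.4).
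- **Exact rate.** With a free downlink and one projection per iteration, no deterministic protocol has a better worst-case factor in high dimension (Theorem III.8 and Corollary III.9). No span condition or quantizer structure is assumed. This gives the minimum number of bits for any target factor in closed form.
- **Two quantized directions.** Here the algorithm is exactly optimal among span methods that know only the relative error of their quantizers (Theorem III.11). Against all deterministic protocols with one projection per iteration, we prove optimality only within a factor of two in the exponent, for equal rates.
- **Randomization.** In the model of the exact result, randomization strictly improves the mean-square rate (Proposition III.13).

Several ingredients are borrowed. The shrinking range comes from [1]. Discounted error feedback appears in [19], and error feedback is combined with difference compression in [20]. The lower bounds use a resisting oracle [16] and a chain instance [17]. An expression of the same algebraic form as our factor, with the unaccelerated factor in place of $q$, describes steepest descent with inexact directions [13]. What is new here is the tuning that makes error feedback exactly optimal, and the adversary that proves this against arbitrary codes.

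## II. Preliminaries

### A. Notation

All norms are Euclidean. $\mathrm{Proj}_{\mathbb C}$ is the projection onto a closed convex set $\mathbb C$, and $\mathrm{prox}_f(u)=\arg\min_x f(x)+\frac12\|x-u\|^2$. A *reflection* is a symmetric orthogonal linear map. We fix $0<\sigma<L$ and put
$$\gamma=\frac{\sigma}{L},\qquad q=\frac{1-\sqrt\gamma}{1+\sqrt\gamma},\qquad \tau=\frac1{\sqrt{\sigma L}} .$$

For $a,b\in[0,1]$ let $a\oplus b=(a+b)/(1+ab)$. Then
$$1-(a\oplus b)^2=\frac{(1-a^2)(1-b^2)}{(1+ab)^2},\qquad \frac{d}{dx}\ln(a\oplus e^{-x})=-\frac{1-a^2}{1+a^2+2a\cosh x}. \tag{1}$$
Hence, for $0<a<1$, the function $\ln(a\oplus e^{-x})$ is decreasing and convex on $x\ge0$. At $x=0$ it has value $0$ and slope $-(1-a)/(1+a)$.

### B. Peaceman–Rachford splitting

Let $f$ be $\sigma$-strongly convex with an $L$-Lipschitz gradient, and let $x^\star$ minimize $f$ over a nonempty closed convex set $\mathbb C$. Define
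$$T=2\,\mathrm{prox}_{\tau f}-I,\qquad w^\star=x^\star-\tau\nabla f(x^\star),\qquad u^\star=x^\star+\tau\nabla f(x^\star).$$

**Proposition II.1** ([14]). *The map $T$ is $q$-Lipschitz, and $2\,\mathrm{Proj}_{\mathbb C}-I$ is $1$-Lipschitz.*

The optimality conditions give $T(u^\star)=w^\star$, $\mathrm{Proj}_{\mathbb C}(w^\star)=x^\star$ and $2x^\star-w^\star=u^\star$. Alternating the two maps therefore converges with factor $q$.

The lower bounds use the following instances. Given a reflection $A$ and a vector $y$, let $f$ be a quadratic with curvature $\sigma$ on the $+1$ eigenspace of $A$ and $L$ on the $-1$ eigenspace. Its linear term can be chosen so that $T(u)=y+qAu$. Given a reflection $B$, let $\mathbb C$ be its $+1$ eigenspace, so that $\mathrm{Proj}_{\mathbb C}=(I+B)/2$. The solution is then determined by
$$w^\star=y+qABw^\star,\qquad u^\star=Bw^\star,\qquad x^\star=\tfrac12(w^\star+u^\star). \tag{2}$$

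### C. Relative-error quantizer

We use Rogers' covering theorem [15]. There is an absolute constant $c_0$ such that, for $0<s<1$, the unit ball of $\mathbb R^m$ is covered by at most $c_0m^{5/2}s^{-m}$ balls of radius $s$. The theorem is stated for $m\ge9$; for smaller $m$ a cubic grid suffices.

**Lemma II.2.** *For $0<s<1$ and $0<\delta<l$, there is a map $Q$ on $\{v\in\mathbb R^m:\|v\|\le l\}$ that satisfies $\|Q(v)-v\|\le\max\{s\|v\|,\delta\}$ and takes $O\big(m^{7/2}s^{-m}(1+\ln(l/\delta))\big)$ values.*

*Proof.* Put $Q(v)=0$ for $\|v\|\le\delta$. Let $r_j=\delta(1+1/m)^j$. Cover the shell $r_{j-1}<\|v\|\le r_j$ by at most $3c_0m^{5/2}s^{-m}$ balls of radius $sr_{j-1}$, and map $v$ to the centre of a ball containing it. At most $1+2m\ln(l/\delta)$ shells are needed. ∎

We call $l$ the range and $\delta$ the dead zone of $Q$.

## III. Distributed optimization at a fixed data rate

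### A. Distributed optimization problem

The network is a bipartite graph with *cost nodes* $i$, *constraint nodes* $j$ and $N$ links. Link $\ell$ carries a block $x_\ell\in\mathbb R^{m_\ell}$ of the variable $x$. We write $x_{\partial i}$ and $x_{\partial j}$ for the blocks on the links at a node.

**Problem III.1.**
$$\min_x\ f(x)=\sum_i f_i(x_{\partial i})\qquad\text{s.t.}\quad x_{\partial j}\in\mathbb C_j\ \text{ for all } j .$$

**Assumption III.2.** Every $f_i$ is $\sigma$-strongly convex with an $L$-Lipschitz gradient. Every $\mathbb C_j$ is nonempty, closed and convex. A number $R\ge\max\{\|w^\star\|,\|u^\star\|\}$ is known.

Both $T$ and the projection onto $\mathbb C=\prod_j\mathbb C_j$ split into local operations. The direction from a cost node to a constraint node is the *uplink*, with index $\beta$. The other direction is the *downlink*, with index $\alpha$.

The problem of [1] has this form. Each sub-system hosts one node of each kind, and each cost receives its own copy of the variables on which it depends. The set $\mathbb C_j$ requires the copies of variable $j$ to be equal and feasible. The downlink and uplink then correspond to the exchanges of variables and of gradients in [1]. Strong convexity of every $f_i$ is more than [1] assumes in general. It holds in the example of [1] and is assumed in [2].

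### B. Qualitative description of the approach

In high dimension, $n$ bits per coordinate describe a vector with relative error $s\approx2^{-n}$. If one simply quantizes the increments of a contraction, the errors can reinforce each other. We therefore let each sender store its error, discount it and add it to a damped increment.

For a target factor $\rho$, there is a choice of discount and damping under which a link amplifies errors by at most $\rho/g$, where $g=(\rho-s)/(1-\rho s)$. The amplification is measured in the $\ell^2$ norm with weights $\rho^{-k}$. One pass around the loop then has gain $(\rho/g_\alpha)(\rho/g_\beta)(q/\rho)$. Setting this gain to one determines $\rho$.

For the lower bound, observe that the quantization error of a deterministic protocol is a function of the instance. The adversary builds the constraint set while the protocol runs. It chooses each answer so that the next increment at the cost node points against the noise in the last message. A volume argument limits how small this noise can be on average, whatever the code.

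### C. Distributed algorithm with error feedback

Fix $s_\alpha,s_\beta\in[0,1)$, where $s=0$ denotes an exact link. Let $\rho=\rho(s_\alpha,s_\beta)$ be the solution in $(\max\{s_\alpha,s_\beta\},1)$ of
$$(\rho-s_\alpha)(\rho-s_\beta)=q\rho\,(1-\rho s_\alpha)(1-\rho s_\beta). \tag{3}$$
For each direction put
$$g=\frac{\rho-s}{1-\rho s},\qquad h=\frac{(1-\rho s)^2}{1-s^2},\qquad \omega=\frac{g}{sh}.$$
Equation (3) says that $g_\alpha g_\beta/\rho=q$. The left side increases strictly from $0$ to $1$ on the stated interval, so $\rho$ exists and is unique. In particular,
$$\rho(0,s)=q\oplus s .$$

To *transmit* a signal $X^k$ over a link, both ends keep an estimate $\hat X^k$ and the sender keeps an error $e^k$. Starting from $\hat X^0=e^0=0$, they perform
$$v^k=\rho^2e^{k-1}+h\,(X^k-\hat X^{k-1}),\qquad \hat X^k=\hat X^{k-1}+Q^k(v^k),\qquad e^k=v^k-Q^k(v^k). \tag{4}$$
Only $Q^k(v^k)$ is sent.

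**Algorithm 1** (splitting with tuned error feedback). For $k=1,2,\dots$:

1. The cost nodes compute $w^k=T(\hat u^{k-1})$.
2. They transmit each block of $w^k$ by (4) with the uplink parameters, which gives $\hat w^k$.
3. The constraint nodes compute $x^k=\mathrm{Proj}_{\mathbb C}(\hat w^k)$ and $u^k=2x^k-\hat w^k$.
4. They transmit each block of $u^k$ by (4) with the downlink parameters, which gives $\hat u^k$.

The analysis rests on one inequality for the recursion (4). It holds for every reference point $X^\star$, so the nodes need not know that point.

**Lemma III.3.** *For any $X^\star$, define*
$$W^k=\tfrac1h\|\hat X^k+e^k-X^\star\|^2+\omega\|e^k\|^2,\qquad P^k=\rho^2W^{k-1}-g^2\|\hat X^{k-1}-X^\star\|^2+\|X^k-X^\star\|^2 .$$
*Then*
$$g^2\|\hat X^k-X^\star\|^2\le\rho^2W^k,\qquad \omega s^2\|v^k\|^2\le P^k,\qquad W^k\le P^k+\omega\big(\|e^k\|^2-s^2\|v^k\|^2\big). \tag{5}$$
*For an exact link, the terms containing $\omega$ are omitted.*

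The proof is in Section V-A. Put
$$\lambda=\frac{g_\beta^2}{\rho^2}=\frac{q^2}{g_\alpha^2},\qquad \Gamma^2=\frac1{\lambda h_\beta}+\frac1{h_\alpha}-1 .$$

**Theorem III.4.** *Under Assumption III.2, the iterates of Algorithm 1 are feasible, and the following hold.*

*(a) If every quantizer satisfies $\|Q(v)-v\|\le s\|v\|$ for the value $s$ of its direction, then $\|x^k-x^\star\|\le\Gamma R\rho^k$ for all $k\ge1$.*

*(b) For every $\kappa\in(\rho,1)$, there are deterministic quantizers for which $\|x^k-x^\star\|\le\Gamma R\kappa^k$ for all $k\ge1$. On a link of dimension $m$, each message in a direction with $s>0$ has a fixed length of at most*
$$m\log_2\frac1s+\frac72\log_2m+\log_2\log_2\frac{4N}{s(\kappa-\rho)}+O(1) \tag{6}$$
*bits, where the constant is absolute.*

*Proof.* Stack all links of one direction. Apply Lemma III.3 with $X^\star=w^\star$ on the uplink and $X^\star=u^\star$ on the downlink. Write
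$$D_\beta^k=\|\hat w^k-w^\star\|^2,\qquad D_\alpha^k=\|\hat u^k-u^\star\|^2,\qquad V^k=W_\beta^k-\lambda D_\beta^k+\lambda W_\alpha^k .$$
Since $\lambda h_\beta=(1-s_\beta/\rho)^2/(1-s_\beta^2)\le1$, we have $V^0\le\lambda\Gamma^2R^2$.

Let $\bar\omega_\beta=\omega_\beta$ and $\bar\omega_\alpha=\lambda\omega_\alpha$. For each direction, let $\Delta^k=\bar\omega\max\{0,\|e^k\|^2-s^2\|v^k\|^2\}$, with $\Delta^k=0$ for an exact direction. Proposition II.1 gives
$$P_\beta^k\le\rho^2\big(W_\beta^{k-1}-\lambda D_\beta^{k-1}\big)+\lambda g_\alpha^2D_\alpha^{k-1},\qquad P_\alpha^k\le\rho^2W_\alpha^{k-1}-g_\alpha^2D_\alpha^{k-1}+D_\beta^k .$$
With the first inequality of (5), these imply
$$P_\beta^k\le\rho^2V^{k-1},\qquad P_\beta^k+\lambda P_\alpha^k-\lambda D_\beta^k\le\rho^2V^{k-1}. \tag{7}$$
By (5) we also have $\lambda D_\beta^k\le W_\beta^k\le P_\beta^k+\Delta_\beta^k$ and $\lambda W_\alpha^k\le\lambda P_\alpha^k+\Delta_\alpha^k$. Combining these with (7),
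$$\max\{\lambda D_\beta^k,\ \lambda P_\alpha^k\}\le\rho^2V^{k-1}+\Delta_\beta^k,\qquad V^k\le\rho^2V^{k-1}+\Delta_\beta^k+\Delta_\alpha^k . \tag{8}$$
In case (a) all $\Delta^k$ vanish. The claim follows because $\|x^k-x^\star\|^2\le D_\beta^k$.

For (b), let $\bar V^k=\lambda\Gamma^2R^2\kappa^{2k}$. On each quantized link, use Lemma II.2 with
$$l^k=\frac1s\sqrt{\bar V^k/\bar\omega},\qquad \delta^k=s\,l^k\sqrt{\frac{1-\rho^2/\kappa^2}{2N}} .$$
If all inputs of one direction are in range, then $\Delta^k\le\bar\omega N(\delta^k)^2=\frac12(1-\rho^2/\kappa^2)\bar V^k$ for that direction.

Suppose that $V^{k-1}\le\bar V^{k-1}$. By (7) and the second inequality of (5), the uplink inputs are in range. By (8) and (5), so are the downlink inputs. Then (8) gives $V^k\le\bar V^k$ and $\lambda D_\beta^k\le\bar V^k$, which completes the induction. The ratio $l^k/\delta^k$ is independent of $k$ and at most $2N/(s(\kappa-\rho))$, which yields (6). ∎

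### D. Lower bound for all deterministic protocols

A single link of dimension $m$ suffices. An *$(n,K)$-protocol* is any deterministic procedure, given by Borel maps, of the following form.

- The cost node knows $f$ completely and has unlimited computing power. It also sees everything that the constraint node has seen.
- The constraint node accesses $\mathbb C$ through $K$ calls to $\mathrm{Proj}_{\mathbb C}$ and then outputs an estimate. Its query points and its estimate are arbitrary functions of the messages and answers received so far.
- Before each call, and before the output, the cost node may send a word of a prefix-free code. The code may depend on what the constraint node has seen. On every instance satisfying Assumption III.2, the total length of these words is at most $nmK$.

This includes every deterministic method with one projection and $n$ uplink bits per coordinate in each of $K$ iterations. A method that projects twice per iteration, as in [1], is an $(n/2,2K)$-protocol.

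Two lemmas describe the adversary. The first constructs its answer to one query. The second accounts for the bits.

**Lemma III.5.** *Let $A$ be a reflection, $\mathcal D$ an $A$-invariant subspace, $r\in\mathcal D$, and $c$ a unit vector. Let $a_+,a_->0$ be the norms of the projections of $c$ onto the two eigenspaces of $A$ in $\mathcal D^\perp$, and put $t=\sqrt{2a_+a_-}\le1$. Then there are a unit vector $b\perp\mathcal D$ and a number $\xi$ such that $r'=r+\xi(qAb-c)$ satisfies*
$$r'\perp c,\qquad r'\perp b,\qquad \|r'\|\ge(q\oplus t)\|r\| .$$

The proof is in Section V-B.

We use the instances (2), with $\|y\|=(1-q)R$ and with eigenspaces of $A$ of dimensions $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. They satisfy Assumption III.2 for every $B$. An orthogonal matrix $U$ acts on the cost $\theta=(y,A)$ by $U\theta=(Uy,UAU^{T})$. For a subspace $S$, let $G(S)$ be the group of orthogonal matrices that fix every vector of $S$. We write $|\cdot|$ for its Haar probability measure.

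**Definition III.6.** A *position after $k$ calls* consists of a subspace $S$ of dimension at most $2k$, a reflection $B$ of $S$, a vector $w\in S$, a cost $\theta$, and a Borel set $\Omega\subseteq G(S)$ with $|\Omega|>0$. It must have two properties.

- (P1) On the instances given by $U\theta$ with $U\in\Omega$, and by any extension of $B$ to a reflection of $\mathbb R^m$, the protocol has the same first $k$ messages and query points. These points lie in $S$.
- (P2) The *residual* $r=y+qABw-w$ is orthogonal to $S$.

Replacing $\theta$ by $U\theta$ with $U\in G(S)$ replaces $r$ by $Ur$. This preserves (P2) and $\|r\|$. We treat the final estimate as query number $K+1$.

**Lemma III.7.** *Let $m'=m-4K-4>0$. There is a number $Z=Z(K,m)$, polynomially bounded in $m$ for fixed $K$, with the following property. Every position after $k\le K$ calls extends to a position after $k+1$ calls such that, for some $t\in(0,1]$,*
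$$\|r'\|\ge(q\oplus t)\|r\|,\qquad |\Omega'|\ge2^{-\Lambda}\,t^{-m'}\,|\Omega|/Z .$$
*Here $\Lambda$ is the length of the new message.*

The proof is in Section V-C. A small value of $t$ permits fast progress, but it increases the measure of $\Omega$, which cannot exceed one. This gives the main theorem.

**Theorem III.8.** *Let $n>0$ and $K\ge1$, and put $\rho_\star=q\oplus2^{-n}$. For all $m\ge m_0(n,K)$ and every $(n,K)$-protocol, there is an instance satisfying Assumption III.2 on which the estimate $\hat x$ obeys*
$$\|\hat x-x^\star\|\ge\gamma^{3/4}R\,\rho_\star^{\,K+1}.$$
*The cost of this instance is quadratic and its constraint set is a linear subspace.*

*Proof.* Start from $S=\{0\}$, $w=0$ and $\Omega=G(S)$, so that $r=y$. Apply Lemma III.7 $K+1$ times, obtaining $t_1,\dots,t_{K+1}$. Pick $U$ in the final set $\Omega$ and rename $U\theta$ as $(y,A)$. Extend $B$ by the identity on $S^\perp$. By (P1), the constructed run is the run on this instance, and $\hat x\in S$.

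The messages have total length at most $nmK$, and the final $\Omega$ has measure at most one. Hence
$$\prod_kt_k\ge\big(2^{-nmK}Z^{-(K+1)}\big)^{1/m'} .$$
The right side tends to $2^{-nK}$ as $m\to\infty$, so it exceeds $2^{-n(K+1)}$ for $m\ge m_0(n,K)$. The convexity and monotonicity noted after (1) now give
$$\|r\|\ge\|y\|\prod_k(q\oplus t_k)\ge(1-q)R\,\rho_\star^{K+1}.$$

Let $z=w^\star-w$, with components $z_1\in S$ and $z_2\perp S$. By (2), $r=z-qABz$, so $\|r\|\le(1+q)\|z\|$. Since $r\perp z_1$, we have $\|z_1\|^2=q\langle z_1,ABz\rangle$, and thus $\|z_1\|\le q\|z\|$. Consequently
$$\|z_2\|\ge\sqrt{1-q^2}\,\|z\|\ge\sqrt{\frac{1-q}{1+q}}\,\|r\|=\gamma^{1/4}\|r\| .$$
Because $B$ is the identity on $S^\perp$, the component of $x^\star$ in $S^\perp$ is $z_2$. Therefore $\|\hat x-x^\star\|\ge\|z_2\|$, and $1-q\ge\sqrt\gamma$ finishes the proof. ∎

**Corollary III.9.** *Let $\varepsilon(K,m)$ be the infimum, over $(n,K)$-protocols, of the worst-case value of $\|\hat x-x^\star\|/R$ under Assumption III.2. Then*
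$$\lim_{K\to\infty}\ \liminf_{m\to\infty}\ \varepsilon(K,m)^{1/K}=\lim_{K\to\infty}\ \limsup_{m\to\infty}\ \varepsilon(K,m)^{1/K}=\frac{q+2^{-n}}{1+q\,2^{-n}} .$$
*In this limit, the threshold number of bits per coordinate for a factor $\kappa\in(q,1)$ is*
$$n_{\min}(\kappa)=\log_2\frac{1-q\kappa}{\kappa-q}. \tag{9}$$

*Proof.* Theorem III.8 gives the lower bound. Given $\kappa\in(\rho_\star,1)$, take $s_\alpha=0$ and $s_\beta>2^{-n}$ with $q\oplus s_\beta<\kappa$. For large $m$ the length (6) is at most $nm$, so Theorem III.4(b) gives $\varepsilon(K,m)\le\Gamma\kappa^K$. Solving $q\oplus2^{-n}=\kappa$ gives (9). ∎

The upper bound holds on every network, so $\rho_\star$ is also the optimal factor in the worst case over networks.

**Remark III.10.** The optimal factor satisfies
$$\frac{1-\rho_\star}{1+\rho_\star}=\sqrt\gamma\cdot\frac{2^n-1}{2^n+1}.$$
Quantization thus acts exactly like multiplying $\sqrt{L/\sigma}$ by $(2^n+1)/(2^n-1)$, which is $3$ at one bit. Acceleration survives at every positive rate. In contrast with [6], no finite rate recovers the unquantized factor.

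By (1), $\rho_\star\ge2^{-n\sqrt\gamma}$, with equality to first order as $n\to0$. Hence, if the number of projections may be any number that stays fixed as $m\to\infty$, relative accuracy $\epsilon\to0$ costs $(1+o(1))\sqrt{L/\sigma}\,\log_2(1/\epsilon)$ uplink bits per coordinate in total.

### E. Lower bound with two quantized directions

A *span method* on a single link keeps one subspace at each node, initially $\{0\}$. A node may enlarge its subspace, any number of times, by an oracle answer at a point of that subspace. The oracles of the cost node are $\nabla f$ and $\mathrm{prox}_{tf}$ for any $t>0$. The oracle of the constraint node is $\mathrm{Proj}_{\mathbb C}$.

In each iteration, first the cost node and then the constraint node passes one vector $v$ of its subspace to a quantizer. The output is added to both subspaces. It is known only to satisfy $\|Q(v)-v\|\le s\|v\|$, with $s=s_\beta$ and $s=s_\alpha$ respectively. The estimate lies in the subspace of the constraint node. The choice of coefficients is unrestricted.

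Algorithm 1 is a span method, and the proof of Theorem III.4(a) is valid in any Hilbert space.

**Theorem III.11.** *For all $s_\alpha,s_\beta\in[0,1)$, there are an instance in $\ell^2$ satisfying Assumption III.2 and quantizers with these error bounds for which the following holds. After any number $K$ of iterations, the estimate of every span method satisfies*
$$\|\hat x-x^\star\|\ge\frac{g_\alpha}{\sqrt2}\,R\,\rho(s_\alpha,s_\beta)^{K+1}.$$

The proof is in Section V-D.

**Remark III.12.** We do not know whether $\rho(s_\alpha,s_\beta)$ is optimal against arbitrary codes when both rates are finite. Theorem III.8 still applies in that case. If $s_\alpha=s_\beta=s$, then $g^2=q\rho\le q$, and the convexity after (1) gives
$$\rho(s,s)=s\oplus g\le s\oplus\sqrt q\le\sqrt{s\oplus q}.$$
So at equal rates and in high dimension, the exponent of Algorithm 1 is at least half that of the best $(n,K)$-protocol.

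### F. Comparison with randomized quantization

**Proposition III.13.** *Fix $n>0$ and $K\ge1$. If the cost node of an $(n,K)$-protocol may randomize, then uniformly over the instances of Assumption III.2 one can achieve*
$$\mathbb E\|\hat x-x^\star\|^2\le\big(\rho_r^{2K}+o(1)\big)R^2\quad(m\to\infty),\qquad 1-\rho_r^2=(1-q^2)(1-4^{-n}).$$

The proof, in Section V-E, combines the convex-hull quantizer of [18] with a standard identity for randomized fixed-point iterations. By (1),
$$1-\rho_r^2=(1+q2^{-n})^2\,(1-\rho_\star^2).$$
Thus $\rho_r<\rho_\star$ for all $n$ and $\gamma$. As $\gamma\to0$ and $n\to0$, a guarantee on every run costs at least four times as many iterations as a mean-square guarantee. At high rates, $\rho_\star-q$ is of order $2^{-n}$, while $\rho_r-q$ is of order $4^{-n}$.

## IV. Numerical Example

Table I evaluates the formulas at $\gamma=0.1907$, the value in the example of [1], for which $q=0.3921$. The first two target factors are those used there. The last column solves (3) with $s_\alpha=s_\beta$.

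| Target $\kappa$ | Bits in [1] | Randomized, uplink only (sufficient) | Deterministic, uplink only (exact) | Algorithm 1, both directions (sufficient) |
|---|---|---|---|---|
| 0.9333 | 13 | 0.12 | 0.23 | 0.41 |
| 0.7991 | 19 | 0.40 | 0.75 | 1.21 |
| 0.45 | not covered | 2.06 | 3.83 | 4.76 |

*Table I. Bits per coordinate and message.*

These are high-dimensional limits, not simulations of the instance in [1]. In that instance $\gamma$ refers to the global cost, and the lower-order terms of (6) would not be negligible. The quantizer of Lemma II.2 also has an exponentially large codebook. Any cheaper quantizer with a relative error bound can be used in Theorem III.4(a).

For small $\gamma$ and equal rates, (3) gives $1-\rho\sim2\sqrt\gamma\,(1-s)/(1+3s)$. Two bits per coordinate then give $1-\rho\sim\frac67\sqrt\gamma$. The accelerated guarantee of [1] approaches $\frac12\sqrt\gamma$ as its number of bits grows.

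## V. Appendix

### A. Proof of Lemma III.3

For an exact link we have $h=1$, $g=\rho$, $e^k=0$ and $\hat X^k=X^k$, and the claims are immediate. Let $s>0$. The definitions give
$$h(1-g^2)=1-\rho^2,\qquad g+s=\frac{\rho(1-s^2)}{1-\rho s},\qquad \frac{\rho^2s}{g+s}+h=\frac{1-\rho s}{1-s^2}=\frac1{1+gs}. \tag{10}$$

Write $\hat X^k-X^\star=(\hat X^k+e^k-X^\star)-e^k$. By the Cauchy–Schwarz inequality and (10),
$$g^2\|\hat X^k-X^\star\|^2\le g^2(1+s/g)\,hW^k=\rho(\rho-s)W^k .$$
This proves the first claim.

Put $p=\hat X^{k-1}-X^\star$, $e=e^{k-1}$, $F=X^k-\hat X^{k-1}$ and $v=v^k=\rho^2e+hF$. Then
$$hP^k=\rho^2\|p+e\|^2+\rho^2\frac gs\|e\|^2-hg^2\|p\|^2+h\|p+F\|^2 .$$
Subtract $\|p+v\|^2+gs\|v\|^2$. The terms quadratic in $p$ cancel by (10), and the terms linear in $p$ cancel by the definition of $v$. What remains is
$$\rho^2\Big(1+\frac gs\Big)\|e\|^2+h\|F\|^2-(1+gs)\|v\|^2 .$$
This is nonnegative by the last identity of (10), because Cauchy–Schwarz gives
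$$\|v\|^2\le\Big(\frac{\rho^2s}{g+s}+h\Big)\Big(\rho^2\Big(1+\frac gs\Big)\|e\|^2+h\|F\|^2\Big).$$
Hence $\frac1h\|p+v\|^2+\omega s^2\|v\|^2\le P^k$. Since $p+v=\hat X^k+e^k-X^\star$, the other two claims follow. ∎

### B. Proof of Lemma III.5

Write the component of $c$ in $\mathcal D^\perp$ as $a(\cos\chi\,e_++\sin\chi\,e_-)$. Here $e_\pm$ are unit vectors with $Ae_\pm=\pm e_\pm$, $0<a\le1$ and $0<\chi<\pi/2$. Then
$$t^2=a^2\sin2\chi,\qquad |\langle r,c\rangle|\le\sqrt{1-a^2}\,\|r\| .$$

Let $b=-\cos\psi\,e_++\sin\psi\,e_-$, so that $Ab=-\cos\psi\,e_+-\sin\psi\,e_-$ and
$$\langle qAb-c,\,b\rangle=q\cos2\psi+a\cos(\chi+\psi).$$
The values of this expression at $\psi=\pi/4$ and $\psi=\pi/2-\chi$ have opposite signs or both vanish. Choose a zero $\psi$ between these points. Put
$$\nu=-\langle Ab,c\rangle=a\cos(\chi-\psi),\qquad \xi=\frac{\langle r,c\rangle}{1+q\nu}.$$
Then $r'\perp b$ and $r'\perp c$. Both sides of $r+q\xi Ab=r'+\xi c$ are orthogonal sums, so
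$$\|r'\|^2=\|r\|^2-(1-q^2)\xi^2 .$$
In view of (1), it remains to prove
$$\frac{1-a^2}{(1+q\nu)^2}\le\frac{1-t^2}{(1+qt)^2}. \tag{11}$$

We need two bounds on $\nu$. First, $|\chi-\psi|\le|\pi/2-2\chi|$ gives $\nu\ge a\sin2\chi$, that is, $a\nu\ge t^2$. Second, the choice of $\psi$ gives
$$\nu^2=a^2\cos^2(\chi+\psi)+a^2\sin2\chi\sin2\psi=q^2\cos^22\psi+t^2\sin2\psi\ge\min\{q,t\}^2 .$$

If $\nu\ge t$, then (11) follows from $a\ge t$. Otherwise $q\le\nu<t$. Put $\mu=(1+q\nu)/(1+qt)<1$. Then
$$1-\mu^2\le2q(t-\nu)\le t^2-\nu^2\le a^2-t^2,$$
where the last step uses $a^2+\nu^2\ge2a\nu\ge2t^2$. Thus $1-a^2\le\mu^2-t^2\le\mu^2(1-t^2)$, which is (11). ∎

### C. Proof of Lemma III.7

**Step 1: the message.** By (P1), the next message is a Borel function of $U\in\Omega$. By Kraft's inequality, some word, of length $\Lambda$ say, is sent on a set $\Omega_1\subseteq\Omega$ with $|\Omega_1|\ge2^{-\Lambda}|\Omega|$. Fixing this word fixes the next query point. Choose a unit vector $c\perp S$ such that this point lies in $S_1=S+\mathbb Rc$.

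**Step 2: a moment bound.** For a cost $\theta=(y,A)$, let
$$\mathcal D(\theta)=S+AS+\mathrm{span}\{y,Ay\}.$$
This subspace is $A$-invariant and contains the residual. Moreover $\mathcal D(U\theta)=U\mathcal D(\theta)$ for $U\in G(S)$. Let $t(U)=\sqrt{2a_+a_-}$ be the number in Lemma III.5 for the reflection $UAU^T$, the subspace $\mathcal D(U\theta)$ and the vector $c$.

Equivalently, $a_\pm$ are the norms of the projections of $U^Tc$ onto the eigenspaces of $A$ in $\mathcal D(\theta)^\perp$. These are orthogonal subspaces of $S^\perp$. Each eigenspace of $A$ meets $\mathcal D(\theta)$ in dimension at most $\dim S+1$, so their dimensions satisfy $d_\pm\ge m/2-2K-3/2$.

For Haar-distributed $U$, the vector $U^Tc$ is uniform on the unit sphere of $S^\perp$. With $d=\dim S^\perp$, the moment formula for the Dirichlet distribution gives
$$\mathbb E\,t(U)^{-m'}=2^{-m'/2}\,\frac{\Gamma(d/2)}{\Gamma((d-m')/2)}\prod_\pm\frac{\Gamma(d_\pm/2-m'/4)}{\Gamma(d_\pm/2)},$$
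where $\Gamma(\cdot)$ is the gamma function. The three arguments that contain $m'$ lie in $[1/4,\,2K+2]$. Also $d=m-O(K)$ and $d_\pm=m/2+O(K)$. By Stirling's formula, $2^{-m/2}\Gamma(d/2)/(\Gamma(d_+/2)\Gamma(d_-/2))$ is polynomially bounded in $m$ for fixed $K$. The expectation is therefore at most some $Z(K,m)$ as in the statement.

**Step 3: the geometry of the query.** Put $\pi(U)=|\{U'\in G(S_1):U'U\in\Omega_1\}|$. Invariance of Haar measure gives $\mathbb E\,\pi(U)=|\Omega_1|$. Comparing with Step 2, there is $U\in G(S)$ with $t:=t(U)>0$ and
$$\pi(U)\ge|\Omega_1|\,t^{-m'}/Z .$$
Replace $\theta$ by $U\theta$, and let $\Omega_2=\{U'\in G(S_1):U'U\in\Omega_1\}$. Apply Lemma III.5 to the new cost, its residual and $c$. This gives $b\perp\mathcal D(\theta)$ and $\xi$.

**Step 4: the answer.** Let $U_0$ and $U_1$ be independent and Haar-distributed on $G(S_1)$ and $G(S_1+\mathbb Rb)$. Then $U_0U_1=(U_0U_1U_0^T)U_0$ is Haar-distributed on $G(S_1)$. Given $U_0$, the matrix $U_0U_1U_0^T$ is Haar-distributed on $G(S_1+\mathbb RU_0b)$. Hence there is $U_0$ for which
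$$\Omega'=\{U'\in G(S_1+\mathbb RU_0b):U'U_0\in\Omega_2\}$$
has measure at least $|\Omega_2|$. Replace $(\theta,b)$ by $(U_0\theta,U_0b)$. Since $U_0$ fixes $S$ and $c$, the conclusions of Lemma III.5 remain valid.

Put $S'=S+\mathrm{span}\{c,b\}$ and $w'=w+\xi c$. The unit vectors $c$ and $b$ are orthogonal to $S$. We can therefore extend $B$ to $S'$ by the reflection of $\mathrm{span}\{c,b\}$ that exchanges them.

The new query point lies in $S'$, and every remaining cost sends the chosen message, so (P1) holds. The new residual is
$$y+qABw'-w'=r+\xi(qAb-c)=r' .$$
It is orthogonal to $c$ and $b$ by Lemma III.5. It is orthogonal to $S$ because $r$, $Ab$ and $c$ are. This proves (P2). The bound on $\|r'\|$ comes from Lemma III.5, and the bound on $|\Omega'|$ from Steps 1, 3 and 4. ∎

### D. Proof of Theorem III.11

Let $(c_k)_{k\ge1}$ be an orthonormal basis of $\ell^2$, and let $\bar s=\sqrt{1-s^2}$. Define
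$$v_k=\bar s\sum_{j\ge0}s^jc_{k+j},\qquad d_1=v_1,\qquad d_{k+1}=\bar s\,v_{k+1}-s\,c_k .$$
Since $v_k=\bar s\,c_k+s\,v_{k+1}$, the pair $(v_k,d_{k+1})$ is an orthonormal basis of $\mathrm{span}\{c_k,v_{k+1}\}$. By induction, $d_1,\dots,d_{k+1}$ is an orthonormal basis of $\mathrm{span}\{c_1,\dots,c_k,v_{k+1}\}$. In particular, $(d_k)$ is an orthonormal basis of $\ell^2$. Summing a geometric series gives
$$\Big\langle\sum_j\rho^{j-1}c_j,\ d_{k+1}\Big\rangle=\rho^{k-1}\Big(\frac{\bar s^2\rho}{1-s\rho}-s\Big)=g\rho^{k-1}. \tag{12}$$

Take two orthogonal copies of this construction: an unprimed one with $s=s_\beta$ and a primed one with $s=s_\alpha$. Let $B$ exchange $c_k$ and $d_k'$ for all $k$. Let $A$ fix $d_1$ and exchange $c_k'$ and $d_{k+1}$ for all $k$. Put
$$u^\star=\sum_k\rho^{k-1}c_k',\qquad w^\star=Bu^\star,\qquad y=w^\star-qAu^\star .$$
Then (2) holds, and we may take $R^2=1/(1-\rho^2)$. Other values of $R$ follow by scaling.

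By (12), $w^\star=\sum_k\xi_kc_k$ with $\xi_k=g_\alpha\rho^{k-2}$ for $k\ge2$. For $k\ge2$ the vector $d_{k+1}$ is orthogonal to $c_1$, so (12) and (3) give
$$\langle w^\star,d_{k+1}\rangle=g_\alpha g_\beta\rho^{k-2}=q\rho^{k-1}=\langle qAu^\star,d_{k+1}\rangle .$$
Hence $y\in\mathrm{span}\{d_1,d_2\}$.

For $k\ge1$, define the increasing subspaces
$$\mathcal F_k=\mathrm{span}\{c_1,\dots,c_k,\ v_{k+1},\ c_1',\dots,c_k'\},\qquad \mathcal M_k=\mathrm{span}\{c_1,\dots,c_{k+1},\ c_1',\dots,c_k',\ v_{k+1}'\}.$$
The space $\mathcal F_k$ is $A$-invariant and contains $y$, so all oracles of $f$ preserve it. The space $\mathcal M_k$ is $B$-invariant, so the projection preserves it.

We choose the quantizers so that the inputs of iteration $k$ lie in $\mathcal F_k$ and $\mathcal M_k$ respectively. This holds initially. The uplink quantizer replaces $v_{k+1}$ by $\bar s_\beta c_{k+1}$ in the expansion of its input. Its relative error is at most $s_\beta$, and its output lies in $\mathcal M_k\cap\mathcal F_{k+1}$. The downlink quantizer replaces $v_{k+1}'$ by $\bar s_\alpha c_{k+1}'$. Its relative error is at most $s_\alpha$, and its output lies in $\mathcal F_{k+1}\cap\mathcal M_{k+1}$. This completes the induction.

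After $K$ iterations, the estimate therefore lies in $\mathcal M_{K+1}=\mathrm{span}\{c_k,d_k':k\le K+2\}$. Since $x^\star=\frac12\sum_k\xi_k(c_k+d_k')$,
$$\|\hat x-x^\star\|^2\ge\tfrac12\sum_{k\ge K+3}\xi_k^2=\tfrac12\,g_\alpha^2\rho^{2K+2}R^2 .\qquad∎$$

### E. Proof of Proposition III.13

Fix $s\in(2^{-n},1)$ and put $p=1-s^2$. Cover the unit sphere by at most $c_0m^{5/2}s^{-m}$ balls of radius $s$, each of which meets the sphere. If the ball with centre $z$ contains the unit vector $x$, then
$$\langle x,z\rangle\ge\tfrac12\big(p+\|z\|^2\big)\ge\sqrt p\,\|z\| .$$
By separation, the convex hull of the normalized centres contains the ball of radius $\sqrt p$ about the origin.

Given $v$, let $\eta$ be $\|v\|$ rounded up to a positive multiple of $R/m$. Draw a normalized centre $c$ with mean $\sqrt p\,v/\eta$, and put $Q(v)=\sqrt p\,\eta\,c$. Then $\mathbb E\,Q(v)=pv$ and $\|Q(v)\|^2=p\eta^2$.

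Start from $\hat w^0=u^0=0$ and iterate
$$w^k=T(u^{k-1}),\qquad \hat w^k=\hat w^{k-1}+Q(w^k-\hat w^{k-1}),\qquad u^k=2\,\mathrm{Proj}_{\mathbb C}(\hat w^k)-\hat w^k .$$
During $K$ iterations, every quantizer input has norm $O(4^KR)$ on every run. So $\eta$ takes $O(4^Km)$ values, and each message fits into $nm$ bits for large $m$.

Expanding the square, conditionally on the past,
$$\mathbb E\|\hat w^k-w^\star\|^2=(1-p)\|\hat w^{k-1}-w^\star\|^2+p\|w^k-w^\star\|^2+o(1)R^2 .$$
Proposition II.1 and induction give $\mathbb E\|\hat w^K-w^\star\|^2\le\big((1-p+pq^2)^K+o(1)\big)R^2$. Output $\hat x=\mathrm{Proj}_{\mathbb C}(\hat w^K)$, and let $s\downarrow2^{-n}$ slowly as $m\to\infty$. ∎
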